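# A Short Proof That XORs Maximise Test Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soloviev and Halpern measure the difficulty of a Boolean formula by the number of noisy tests of its variables that are needed before a guess of its truth value can be profitable. They proved that, under the uniform prior, no formula is harder than the XOR of all the variables. We give a short, self-contained proof, which rests on a single inequality for affine functions of one real variable. The same argument shows that the XOR and its negation are the only hardest formulae whenever their complexity is finite, as Soloviev and Halpern conjectured.

## 1 Introduction

The amount of evidence needed to support a conclusion depends on the logical form of the conclusion. Suppose that a technician can take a few unreliable readings of $n$ switches.

- If the question is whether some switch is on, then good evidence about a single switch may settle it.
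- If the question is whether an odd number of switches are on, then doubt about any one switch is doubt about the answer.

Soloviev and Halpern [3] capture this difference with their notion of *test complexity*. Their theorem says that the second question, the XOR, is as hard as any question about the switches can be [3, Theorem 5.2]. The only earlier proof that we know of is theirs. It turns an arbitrary formula into an XOR through a chain of intermediate formulae, and shows that no step lowers the complexity.

Here we leave the formula alone and change only the evidence. Suppose that some test outcomes make us confident about the XOR. We show that, by reversing the outcomes for a suitable set of variables, we can become at least as confident about any given formula. The set is chosen greedily, and one line of algebra justifies the choice.

**Organisation.** Section 2 recalls the model. In Section 3, we express test complexity in terms of a polynomial associated with the formula. In Section 4, we prove the theorem, settle the accompanying conjecture, and compare the argument with earlier work. Section 5 concludes.

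## 2 Information-acquisition games

We encode *false* as $1$ and *true* as $-1$. A truth assignment to $v_1,\dots,v_n$ is then a vector $A\in\{\pm1\}^n$, and a formula is, up to equivalence, a function $\varphi:\{\pm1\}^n\to\{\pm1\}$. The XOR $v_1\oplus\cdots\oplus v_n$ is the function $\chi(A)=A_1\cdots A_n$, and its negation is $-\chi$.

In the game of [3] with the uniform prior, nature secretly draws $A$ uniformly at random. The agent then performs $k$ tests, each of which may depend on the earlier outcomes. A test of $v_i$ returns $A_i$ with probability $1/2+\alpha_i$ and $-A_i$ otherwise, with fresh randomness each time. Here $\vec\alpha\in[0,1/2]^n$ is the *accuracy vector*.

Finally, the agent either abstains, for a payoff of $0$, or guesses $\varphi(A)$, for a payoff of $g>0$ if right and $b<0$ if wrong. The *threshold* of these payoffs is
$$q=\frac{b+g}{2(b-g)}.$$

**Definition 2.1.** Fix $\vec\alpha$ and $0<q\le 1/2$. The *test complexity* $\mathrm{cpl}(\varphi)$ is the least $k$ for which some strategy has positive expected payoff when the payoffs have threshold $q$. It is $\infty$ if there is no such $k$. $\square$

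The endpoint $q=1/2$ arises only as a limit of legal payoffs. We read it as $g=0$, so that every formula has complexity $\infty$. (It could also be read as $b=-\infty$. The proofs in Section 4 then hold with "$=1$" in place of "$>2q$".)

A *test-outcome sequence* $S=(v_{i_1}\approx s_1,\dots,v_{i_k}\approx s_k)$ records that the $j$th test was of $v_{i_j}$ and returned $s_j\in\{\pm1\}$. We call $S$ *possible* if it has positive probability when these tests are performed in this order.

## 3 Determining when a guess pays

We first describe what the agent believes after testing.

**Lemma 3.1.** *Conditional on a possible sequence $S$, the values $A_1,\dots,A_n$ are independent, and their vector of means $x(S)\in[-1,1]^n$ does not depend on the strategy. Reversing all outcomes for $v_i$ negates $x_i(S)$, and deleting them sets it to $0$. Both operations keep the sequence possible and leave the other means unchanged.*

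*Proof.* Let
$$L_i(t)=\prod_{j:\,i_j=i}\left(\tfrac12+\alpha_i s_j t\right).$$
The probability of $S$ given $A$ is $\prod_i L_i(A_i)$ times the probability of the agent's choices of tests, which does not involve $A$. Thus, $S$ is possible iff $L_i(1)+L_i(-1)>0$ for all $i$. Since the prior is uniform, the posterior is proportional to $\prod_i L_i(A_i)$. It is therefore a product distribution, with means
$$x_i(S)=\frac{L_i(1)-L_i(-1)}{L_i(1)+L_i(-1)}.$$
Reversal replaces $L_i(t)$ by $L_i(-t)$, and deletion replaces it by $1$. $\square$

It follows that $\mathbb E[\varphi(A)\mid S]=F_\varphi(x(S))$, where
$$F_\varphi(x)=\sum_{A\in\{\pm1\}^n}\varphi(A)\prod_{i=1}^n\frac{1+A_ix_i}{2}.$$
This polynomial is affine in each coordinate and agrees with $\varphi$ on $\{\pm1\}^n$. For the XOR, the sum factorises, giving $F_{\pm\chi}(x)=\pm x_1\cdots x_n$.

**Lemma 3.2.** *$\mathrm{cpl}(\varphi)$ is the least length of a possible sequence $S$ with $|F_\varphi(x(S))|>2q$.*

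*Proof.* Guessing $u\in\{\pm1\}$ pays $(g-b)\left(u\varphi(A)/2-q\right)$. So some guess has positive expected payoff conditional on $S$ iff $|F_\varphi(x(S))|>2q$. A strategy with positive expected payoff must reach such an $S$ with positive probability. Conversely, given such an $S$, the agent gets a positive expected payoff by performing its tests, making the better guess if $S$ is observed, and abstaining otherwise. $\square$

## 4 The hardest formulae

**Theorem 4.1** (Soloviev and Halpern). *For every accuracy vector $\vec\alpha$, every $0<q\le1/2$, and every formula $\varphi$ in $n$ variables,*
$$\mathrm{cpl}(\varphi)\le\mathrm{cpl}(\chi)=\mathrm{cpl}(-\chi).$$

The proof needs one more lemma, which tells us which outcomes to reverse.

**Lemma 4.2.** *Suppose that $F:\mathbb R^n\to\mathbb R$ is affine in each coordinate, and that $|F(A)|=1$ for some $A\in\{\pm1\}^n$. Then for every $x\in[-1,1]^n$, there is a choice of signs such that*
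$$|F(\pm x_1,\dots,\pm x_n)|\ge|x_1\cdots x_n|.$$

*Proof.* Start at the point $A$. For $i=1,\dots,n$ in turn, replace the $i$th coordinate by whichever of $x_i$ and $-x_i$ makes $|F|$ larger, breaking ties arbitrarily. As a function of this coordinate alone, $F$ has the form $c+dt$, and
$$\max_{\pm}|c\pm dx_i|\;=\;|c|+|d|\,|x_i|\;\ge\;|x_i|\,(|c|+|d|)\;\ge\;|x_i|\,|c+dA_i|.$$
So the value of $|F|$ after step $i$ is at least $|x_i|$ times its value before. The initial value is $1$. $\square$

*Proof of Theorem 4.1.* The equality is immediate from Lemma 3.2. For the inequality, we may assume that $k=\mathrm{cpl}(\chi)$ is finite. By Lemma 3.2, there is a possible sequence $S$ of length $k$ whose means $x=x(S)$ satisfy $|x_1\cdots x_n|>2q$.

Apply Lemma 4.2 to $F_\varphi$ and $x$, and reverse the outcomes in $S$ for each variable that receives a minus sign. By Lemma 3.1, this gives a possible sequence $S'$ of length $k$ with
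$$|F_\varphi(x(S'))|\ge|x_1\cdots x_n|>2q.$$
Hence $\mathrm{cpl}(\varphi)\le k$. $\square$

**Example 4.3.** Let $\varphi=v_1\vee v_2$, so that $F_\varphi(x)=\frac12(1+x_1)(1+x_2)-1$. Suppose that $\vec\alpha=(1/4,1/4)$, and that each variable is tested once and reported false. Then $x=(1/2,1/2)$, so $|F_\chi(x)|=1/4$, while $|F_\varphi(x)|$ is only $1/8$. Starting from $(1,1)$, the greedy procedure can move to $(1/2,1)$ and then to $(1/2,-1/2)$, where $|F_\varphi|=5/8$. So it suffices to reverse the outcome for $v_2$. $\square$

Immediately after their theorem, Soloviev and Halpern conjecture that, for $q>0$, no other formula attains the maximum. Lemma 4.2 proves this too, because for every other formula we can discard the tests of one variable.

**Theorem 4.4.** *If $\mathrm{cpl}(\chi)$ is finite and $\varphi\ne\pm\chi$, then $\mathrm{cpl}(\varphi)<\mathrm{cpl}(\chi)$.*

*Proof.* If changing a single coordinate always negated $\varphi$, we would have $\varphi=\varphi(1,\dots,1)\,\chi$. So $\varphi(A)=\varphi(A')$ for two assignments that differ in exactly one coordinate, say the $n$th. The function $F=F_\varphi(\,\cdot\,,0)$ of the first $n-1$ coordinates then satisfies
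$$|F(A_1,\dots,A_{n-1})|=\tfrac12|\varphi(A)+\varphi(A')|=1.$$
Take $S$ and $x$ as in the proof of Theorem 4.1. Since $|x_1\cdots x_n|>2q>0$, we have $x_n\neq0$, so $S$ tests $v_n$ at least once. Delete the tests of $v_n$, and reverse the remaining outcomes as Lemma 4.2 prescribes for $F$ and $(x_1,\dots,x_{n-1})$. The result is a strictly shorter possible sequence $S'$ with
$$|F_\varphi(x(S'))|\ge|x_1\cdots x_{n-1}|\ge|x_1\cdots x_n|>2q. \qquad\square$$

The finiteness assumption holds whenever $q<1/2$ and every $\alpha_i$ is positive, since repeated agreeing outcomes drive each $|x_i|$ to $1$. It cannot be dropped: if $n\geq2$ and $\alpha_i=0$, then both $\chi$ and the formula $v_i$ have infinite complexity.

We now describe how this argument relates to earlier ones. Section 3 reproves, in the form that we need, the payoff and posterior calculations of [3, Lemmas 3.3 and B.1]. The idea of reversing the outcomes for one variable at a time also comes from [3, Appendix C].

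There, reversal is used to compare a formula with its *antisymmetrisation* along a variable. That proof must show that antisymmetrisation preserves antisymmetry in the other variables, characterise the formulae that are antisymmetric in all variables, and relate restriction to conditioning. It finishes with an induction over formulae, whose step is an inequality proved in four cases. Lemma 4.2 replaces all of this. It can do so because the two sides need no common structure: for the XOR we have the exact value $x_1\cdots x_n$, and for $\varphi$ we need only the value at a single assignment.

The polynomial $F_\varphi$ is the standard *multilinear extension* of $\varphi$ [1, 2], and its values at the points $(\pm x_1,\dots,\pm x_n)$ are those of a noise operator applied to $\varphi$. In that language, Lemma 4.2 is the elementary bound on the inverse of the noise operator in the supremum norm, and we claim no novelty for the inequality itself. Its counterpart in mean square is the well-known consequence of Parseval's identity that parity is the least noise-stable Boolean function (see [1], and [4] for the connection with prediction from noisy inputs). That fact could also be combined with Section 3 to give Theorem 4.1. The greedy argument needs no Fourier analysis, and it applies directly to the non-Boolean function $F$ in Theorem 4.4.

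## 5 Conclusion

We have seen that any evidence about the XOR can be converted, by reversing outcomes, into evidence at least as strong about any other formula. For formulae other than the XOR and its negation, the conversion can also omit a variable altogether.

The proof uses the uniform prior to ensure that the variables are independent and that reversing outcomes negates a mean. Independence alone is not enough. If two independent variables are each true with probability $0.9$, then before any test, $|\mathbb E[\varphi(A)]|$ is $0.64$ for their XOR and $0.62$ for their conjunction. With $2q=0.63$, the XOR needs no tests, while the conjunction needs at least one. It would be interesting to identify the hardest formulae for a general product prior.
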